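\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pf}{\noindent\textbf{Proof}: }

\title{The Sharp Condition for Equivalence of Discrete and Continuous Observations in Models Driven by Sub-fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}\ \ Let $X$ solve $dX_t=b(X_t)dt+\sigma dG_t$ on $[0,1]$, where $G$ is a sub-fractional or fractional Brownian motion with Hurst parameter $H$ and the unknown drift $b$ has H\"older smoothness $\beta$. We determine exactly when observing $X$ at the times $i/n$ is asymptotically equivalent, in Le Cam's sense, to observing its whole path. First, we prove equivalence when $\sigma n^{a(\beta,H)}\to\infty$. The exponent is explicit and has three regimes, with a logarithmic correction at one critical smoothness. Second, we prove that this condition is necessary. Both results hold for all $\beta>0$ if $H\geq\frac12$, and for all $\beta>1$ if $H<\frac12$. Finally, we show that the Vasicek model needs no relation between $n$ and $\sigma$.

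\vskip 2mm
\noindent\textbf{Keywords:}\ \ asymptotic equivalence, sub-fractional Brownian motion, discrete observations, small noise, Vasicek model

\section{Introduction}

The model of Vasicek (1977) is the equation $dX_t=(\mu+\theta X_t)dt+\sigma dB_t$, where $B$ is a Brownian motion. Allowing a nonlinear drift and a noise with memory leads to
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma dG_t,\qquad t\in[0,1],\qquad X_0=0\in\R^d,
\end{equation}
where $G$ is a fractional Brownian motion (fBm) or the sub-fractional Brownian motion (sub-fBm) of Bojdecki et al. (2004). The whole path has an explicit likelihood. In practice only the values at $t_i=i/n$ are recorded, and their likelihood is in general not explicit.

Estimation from such data has been studied one estimator at a time. Zhang et al. (2020) considered the least squares estimator in the Vasicek model driven by sub-fBm with $H>\frac12$, and gave its limit law when $\sigma\to0$ and $n\sigma\to\infty$. Saussereau (2014) and Panloup et al. (2020) estimated nonlinear drifts under fBm over long time intervals. A condition such as $n\sigma\to\infty$ may reflect the chosen estimator, or it may reflect a real loss of information. Results on particular estimators cannot decide this.

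Le Cam's comparison of experiments can decide it. For Brownian noise and Lipschitz drifts, Milstein and Nussbaum (1998) proved that the sample, the Euler scheme and the path are asymptotically equivalent if $n\sigma\to\infty$. Genon-Catalot and Lar\'edo (2014) and Mariucci (2016) allowed a variable diffusion coefficient. These works give sufficient conditions and rely on the Markov property. For fractional noise, Schmidt-Hieber (2014) extended the regression theorem of Brown and Low (1996). There the signal is deterministic and the noise level is $n^{H-1}$.

In this article we find the necessary and sufficient condition for model \eqref{sde}. Let $b$ range over a H\"older class of smoothness $\beta$, where
\begin{equation}\label{range}
H\in[\tfrac12,1),\ \beta>0,\qquad\text{or}\qquad H\in(0,\tfrac12),\ \beta>1.
\end{equation}
Define
\begin{equation}\label{exponent}
a(\beta,H)=\begin{cases}
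\dfrac{\beta H-H+\frac12}{1-\beta},&\beta\leq\frac12,\\[3mm]
\beta-H+\frac12,&\frac12\leq\beta\leq3H+\frac12,\\[1mm]
\dfrac{(4H+2)(\beta+1-H)}{4H+3},&\beta\geq3H+\frac12.
\end{cases}
\end{equation}
Put $\ell_n=\sqrt{\log n}$ if $\beta=3H+\frac12$ and $\beta$ is not an integer, and $\ell_n=1$ otherwise. We prove that, for every sequence $\sigma=\sigma_n\in(0,1]$, \emph{the sample and the path are asymptotically equivalent if and only if}
\begin{equation}\label{cond}
\sigma n^{a(\beta,H)}/\ell_n\to\infty .
\end{equation}
In particular, the condition of Milstein and Nussbaum is optimal in their setting, but it is not sufficient for Lipschitz drifts when $H>\frac12$. To our knowledge the characterization is new even for Brownian motion.

Each regime has its own obstruction. In the first, the noise averages out an oscillation of $b$ between two observations. In the second, the deterministic motion does so. In the third, a small fraction of the information is lost in each of many directions, and these losses add up. This last effect is related to the value of additional observations studied by Le Cam (1974), and to sample amplification (Axelrod et al. (2024)). As in sample amplification, our reconstruction of the path for smooth drifts also alters the observed values.

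Section 2 describes the experiments and the Cameron--Martin space of the noise. Section 3 proves that \eqref{cond} is sufficient, and Section 4 that it is necessary. Section 5 treats the Vasicek model and other special cases.

\section{Preliminaries}

In this section we fix the setting and prove the estimates on the noise used later.

The coordinates of $G$ are independent, and are either all fBm or all sub-fBm. If $B^H$ is a two-sided fBm, then $S^H_t=(B^H_t+B^H_{-t})/\sqrt2$ is a sub-fBm. Both processes satisfy
\begin{equation}\label{incr}
c|t-u|^{2H}\leq\E|G_t-G_u|^2\leq C|t-u|^{2H}.
\end{equation}
The law $\gamma$ of $G$ and the level $\sigma=\sigma_n\in(0,1]$ are known.

Let $L>0$ and $l=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the locally Lipschitz maps $b:\R^d\to\R^d$ with
\[
|b(0)|\leq L,\quad |\nabla^kb|\leq L\ \ (1\leq k\leq l),\quad |\nabla^lb(x)-\nabla^lb(y)|\leq L|x-y|^{\beta-l}\ \ (|x-y|\leq1).
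\]
The local Lipschitz property only ensures a unique strong solution, and no bound depends on it. Let $\PP_b$ be the law of the path and $\PP^n_b$ the law of $(X_{t_1},\dots,X_{t_n})$. The sample is a function of the path, so the Le Cam distance between the two experiments is
\begin{equation}\label{delta}
\delta_n=\inf_K\sup_{b\in\Sigma(\beta,L)}\TV(K\PP_b^n,\PP_b),
\end{equation}
where $K$ ranges over Markov kernels. Asymptotic equivalence means $\delta_n\to0$. Every procedure based on the path then has a counterpart based on the sample with asymptotically the same risk, uniformly in $b$, for all losses bounded by one.

Throughout we write
\[
\alpha=H-\tfrac12,\quad s=H+\tfrac12,\quad p=\beta-\alpha,\quad a_1=\frac{\beta H-\alpha}{1-\beta},\quad a_3=\frac{2s(2p+1)}{4s+1},
\]
with $a_1=\infty$ if $\beta\geq1$. Then $a(\beta,H)=\min(a_1,p,a_3)$. Indeed, $a_1<p$ exactly when $\beta<\frac12$, and $a_3<p$ exactly when $p>2s$. We split \eqref{range} into the \emph{rough case} $H\geq\frac12$, $\beta\leq s$, and the \emph{smooth case} $\beta>\max(1,s)$. The intervals $[t_i,t_{i+1})$ are called cells, and $|Z|_2=(\E|Z|^2)^{1/2}$. Positive constants $c,C$ never depend on $n$, $\sigma$ or $b$.

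Function spaces and operators act coordinatewise, so we describe them for $d=1$. Let $W^r$ be the $L^2$-Sobolev space of order $r$ on $(0,1)$, with norm $\|\cdot\|_r$. We use interpolation and the following facts (Lions and Magenes (1972)). For $|r|<\frac12$, extension by zero is bounded on $W^r$, step functions are dense, and the dual space is $W^{-r}$. For $\frac12<r<\frac32$, differentiation is an isomorphism from $\{h\in W^r:h(0)=0\}$ onto $W^{r-1}$, and multiplication by $\mathbf 1_{(-\infty,1)}$ is bounded on $\{w\in W^r(\R):w(1)=0\}$. The scaled Poincar\'e inequality gives
\begin{equation}\label{poinc}
\|h\|_0\leq CN^{-s}\|h\|_s\qquad\text{if }h(i/N)=0\text{ for }0\leq i\leq N.
\end{equation}

Let $(\HH,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be the Cameron--Martin space of $G$. Let $Q$ be the orthogonal projection onto the functions vanishing at all $t_i$, and let $\Pi=I-Q$. The function $\Pi x$ depends only on the values $x_{t_i}$, so it is defined for every continuous path starting at $0$. The processes $\Pi G$ and $QG=G-\Pi G$ are independent. The first is a standard Gaussian vector in $\Pi\HH$, and the second has Cameron--Martin space $Q\HH$. This interpolation was also used by Schmidt-Hieber (2014).

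\begin{lemma}\label{cm}
(1) $\HH=\{h\in W^s:h(0)=0\}$, with equivalent norms.

(2) There is $\kappa\in(0,\frac12)$ such that $\|Qv\|\leq Cn^{-\kappa}\|v\|_{s+\kappa}$. In particular $\|Qv\|\to0$ for every $v\in\HH$.

(3) There is a subspace $\mathcal D$ of finite codimension in $\HH\cap W^3$ such that
\[
|\langle v,h\rangle|\leq C\lambda^s\big(\|v\|+\lambda^{s-3}\|v\|_3\big)\|h\|_0,\qquad v\in\mathcal D,\ h\in\HH,\ \lambda\geq1.
\]
\end{lemma}
\pf For fBm let $\mathcal I=(0,1)$ and $\phi^\sharp=\phi$. For sub-fBm let $\mathcal I=(-1,1)$ and let $\phi^\sharp$ be the odd extension of $\phi$. Define $\mathcal R$ by extending a function on $\mathcal I$ by zero, applying the Fourier multiplier $|\omega|^{-2\alpha}$, and restricting to $\mathcal I$. Define $\mathcal R_1$ in the same way with the multiplier $(1+\omega^2)^{-\alpha}$. The difference of the multipliers is locally integrable and $O(|\omega|^{-2\alpha-2})$ at infinity. Hence $\mathcal R-\mathcal R_1$ gains two more derivatives than $\mathcal R_1$.

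(1) By the spectral representation of fBm, $\E(\int\phi\,dG)^2=(\mathcal K\phi,\phi)$ for step functions $\phi$, where $\mathcal K\phi$ is a constant multiple of $(\mathcal R\phi^\sharp)|_{(0,1)}$. This form is strictly positive on $W^{-\alpha}$ and is a compact perturbation of a coercive form. So it is coercive, and $\mathcal K:W^{-\alpha}\to W^\alpha$ is an isomorphism. The element $h(t)=\E(G_t\int\phi\,dG)$ of $\HH$ has $h'=\mathcal K\phi$. Thus $\langle v,h\rangle=(\mathcal K^{-1}v',h')$, which proves (1).

(2) By the theorem of \v{S}ne\u{\i}berg (1974), an operator that is bounded between two complex interpolation scales and invertible at an interior point is invertible at nearby points. So $\mathcal K:W^{\kappa-\alpha}\to W^{\kappa+\alpha}$ is invertible for a small $\kappa>0$, and $|\langle v,h\rangle|\leq C\|v\|_{s+\kappa}\|h\|_{s-\kappa}$. For $h\in Q\HH$, interpolation and \eqref{poinc} give $\|h\|_{s-\kappa}\leq Cn^{-\kappa}\|h\|$.

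(3) We show that the injective map $\mathcal R:W^1_0(\mathcal I)\to W^{2H}(\mathcal I)$ has a range of finite codimension. We use the Wiener--Hopf method (Eskin (1981)), and may take $\mathcal I=(-1,1)$. Let $\Lambda_\pm=(1\pm\partial)^\alpha$. The kernels of $\Lambda_+$ and $\Lambda_+^{-1}$ are supported in $[0,\infty)$, and those of $\Lambda_-$ and $\Lambda_-^{-1}$ in $(-\infty,0]$. They are smooth and decay exponentially away from $0$.

Apply a bounded extension operator to $g\in W^{2H}(\mathcal I)$, and split the result smoothly as $g_++g_-$, with $g_+=0$ on $(-\infty,-\frac13]$ and $g_-=0$ on $[\frac13,\infty)$. Then $w=\Lambda_+g_+$ lies in $W^s(\R)$ and vanishes on $(-\infty,-\frac13]$. Impose the linear condition $w(1)=0$. Then $\phi=\Lambda_-(w\mathbf 1_{(-\infty,1)})$ lies in $W^1(\R)$, vanishes on $[1,\infty)$, and satisfies $\Lambda_+^{-1}\Lambda_-^{-1}\phi=g_+$ on $(-\infty,1)$. Let $\chi$ be smooth, zero on $(-\infty,-1]$ and one on $[-\frac23,\infty)$. The map $g\mapsto(1-\chi)\phi$ is smoothing. So $\chi\phi\in W_0^1(\mathcal I)$, and $\mathcal R(\chi\phi)-g_+$ depends compactly on $g$. Treat $g_-$ symmetrically. On a closed subspace of codimension at most two, we have found a right inverse of $\mathcal R$ modulo a compact operator. Hence the range of $\mathcal R$ is closed and has finite codimension.

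Let $\mathcal D$ be the set of $v\in\HH\cap W^3$ such that $v'(0)=0$ and $g=(v')^\sharp\in W^2(\mathcal I)$ lies in this range, say $g=\mathcal R\phi$. For sub-fBm, $\phi$ is odd by injectivity. Integration by parts gives
\[
|\langle v,h\rangle|=C\Big|\int_0^1\phi'h\Big|\leq C\|g\|_{W^{2H}(\mathcal I)}\|h\|_0 .
\]
Interpolating the norm of $g$ between $W^\alpha(\mathcal I)$ and $W^2(\mathcal I)$ proves (3). \qed

\medskip
Let $V_j$, $j\geq0$, be the space of splines of degree $\lceil\beta\rceil+3$ with simple knots $k2^{-j}$ that vanish at $0$. Let $f^{(j)}$ be the $\HH$-orthogonal projection of $f$ onto $V_j$. Put $D_jf=f^{(j)}-f^{(j-1)}$, with $f^{(-1)}=0$, and
\[
\epsilon_j=(2^j/n)^{2s}.
\]
We have $\dim V_j\leq C2^j$. We use the standard Bernstein and Jackson inequalities (DeVore and Lorentz (1993)). Splines with these knots satisfy $\|v\|_r\leq C2^{j(r-r')}\|v\|_{r'}$ for $0\leq r'\leq r\leq3$, and
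\begin{equation}\label{jackson}
\|f-f^{(j)}\|\leq C2^{-jp}\|f\|_{C^{\beta+1}},\qquad\sum_j2^{2jp}\|D_jf\|^2\leq C\|f\|_{\beta+1}^2 .
\end{equation}
For an integer $k$, the H\"older norm $C^k$ refers to a Lipschitz derivative of order $k-1$.

\begin{lemma}\label{split}
Let $2^J\leq n$. On $V_J$ we can write $Q=Q_1+Q_2$, with $Q_1,Q_2$ taking values in $Q\HH$ and
\[
\|Q_1D_j\|\leq C\epsilon_j^{1/2}\quad(j\leq J),\qquad\|Q_2\|_{\HS}\leq C(2^J/n)^\kappa,
\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. In particular $\|Q|_{V_J}\|\to0$ if $2^J=o(n)$.
\end{lemma}
\pf Let $D_j^\circ$ be the orthogonal projection onto $\mathcal D\cap D_j\HH$, and put $Q_1=Q\sum_{j\leq J}D_j^\circ$. The first bound follows from Lemma \ref{cm}(3) with $\lambda=2^j$, Bernstein's inequality and \eqref{poinc}. The projections $D_j-D_j^\circ$ have bounded rank, and $\|Q(D_j-D_j^\circ)\|\leq C(2^j/n)^\kappa$ by Lemma \ref{cm}(2). Summing the squares gives the second bound. \qed

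\medskip
Both noises have a representation $G_t=\int_0^tk(t,u)dB_u$, where $B$ is a Brownian motion generating the same filtration as $G$ (Norros et al. (1999), Dzhaparidze and van Zanten (2004), Tudor (2009)). So each $h\in\HH$ can be written $h_t=\int_0^tk(t,u)\dot h_udu$, where $\|h\|=\|\dot h\|_0$ and $\dot h|_{[0,t]}$ is determined by $h|_{[0,t]}$.

\begin{lemma}\label{girs}
(1) If $h$ is adapted and has paths in $\HH$, then $\TV(\mathrm{Law}(G+h),\gamma)\leq\frac12(\E\|h\|^2)^{1/2}$.

(2) Let $\Phi(t,z)$ be continuous, and uniformly Lipschitz in $z$. Suppose that $U(z)=\int_0^\cdot\Phi(t,z_t)dt$ lies in $\HH$ whenever the path $z$ is H\"older continuous of all orders below $H$. Then the law $\nu$ of the solution of $\xi=U(\xi)+G$ satisfies
\[
\frac{d\nu}{d\gamma}(G)=\exp\Big(\int_0^1\dot U_t(G)dB_t-\frac12\|U(G)\|^2\Big).
\]
Moreover $\TV(\nu,\gamma)\geq\frac{\lambda}{10}P(\|U(G)\|\geq\lambda)$ for $0<\lambda\leq\frac12$.
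\end{lemma}
\pf Part (1) follows from Girsanov's theorem and Pinsker's inequality, after stopping $\int\dot h^2$ at a level that tends to infinity. The density follows by the same localization, since $\|U\|$ is finite under both laws (Liptser and Shiryaev (2001), Chapter 7).

Let $Z_t$ be the density process, and let $\tau\leq1$ stop it when $|Z_t-1|=\lambda$. Write $v=\TV(\nu,\gamma)$. Then $\E|Z_\tau-1|\leq2v$, so $P(\tau<1)\leq2v/\lambda$ and
\[
\tfrac14\E\int_0^\tau|\dot U_t|^2dt\leq\E(Z_\tau-1)^2\leq2\lambda v .
\]
Markov's inequality gives $P(\|U\|\geq\lambda)\leq10v/\lambda$. \qed

\begin{lemma}\label{cell}
Let $0\leq r<\frac12$, $q>r$ and $0<\tau\leq1/n$. Suppose that $|Z_t|_2\leq A$ for all $t$, and that $|Z_t-Z_u|_2\leq A(|t-u|/\tau)^q$ when $t,u$ lie in one cell and $|t-u|\leq\tau$. Then $\E\|Z\|_r^2\leq CA^2\tau^{-2r}$.
\end{lemma}
\pf The case $r=0$ is clear. For $r>0$ consider $\iint\E|Z_t-Z_u|^2|t-u|^{-1-2r}dtdu$. The pairs with $|t-u|>\tau$ contribute at most $CA^2\tau^{-2r}$, and so do the other pairs lying in one cell. The remaining pairs straddle a grid point and contribute at most $CnA^2\tau^{1-2r}$. \qed

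\section{The Equivalence of Discrete and Continuous Observations}

The purpose of this section is to prove the following result.

\begin{theorem}\label{main}
Assume \eqref{range} and \eqref{cond}. Then

(1) $\delta_n\to0$;

(2) if $\beta\leq1$, both experiments are also asymptotically equivalent to observing the Euler scheme $Y_{i+1}=Y_i+b(Y_i)/n+\sigma(G_{t_{i+1}}-G_{t_i})$, $Y_0=0$.
\end{theorem}

We prepare the proof with two propositions for the rough case, followed by a lemma and a proposition for the smooth case.

In the rough case put
\[
\omega(x)=x^\beta+(\sigma x^H)^{\beta\wedge1},\qquad\rho_n=\sigma^{-1}n^\alpha\omega(1/n).
\]
Then $\rho_n=(\sigma n^p)^{-1}+(\sigma n^{a_1})^{\beta-1}$ for $\beta<1$, and $\rho_n=(\sigma n^p)^{-1}+n^{-1/2}$ for $\beta\geq1$. So \eqref{cond} gives $\rho_n\to0$. Since $\sigma\leq1$, it also gives $(\beta\wedge1)H>\alpha$.

For a path $x$ and $t\in[t_i,t_{i+1})$, let $\bar x_t=x_{t_i}$ if $\beta\leq1$, and $\bar x_t=x_{t_i}+(t-t_i)b(x_{t_i})$ if $\beta>1$. Define
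\[
A(x)=\int_0^\cdot b(\bar x_t)dt,\qquad F=\int_0^\cdot b(X_t)dt .
\]
The function $A(x)\in\HH$ depends only on the grid values of $x$. The equation $Y=A(Y)+\sigma G$ is solved cell by cell, and we call the law of its solution $\bar\PP_b$.

\begin{proposition}\label{euler}
In the rough case, \eqref{cond} implies $\E\|F-A(X)\|^2\leq C\sigma^2\rho_n^2$ and $\TV(\PP_b,\bar\PP_b)\leq C\rho_n$.
\end{proposition}
\pf By linear growth and Gronwall's inequality, all moments of $\sup_t|X_t|$ are bounded uniformly. Hence every $L^k$-norm of $X_t-X_u$ is at most $C_k(|t-u|+\sigma|t-u|^H)$. Let $Z_t=b(X_t)-b(\bar X_t)$, which vanishes at the left end of each cell. We claim that within a cell
\begin{equation}\label{Zbound}
|Z_t-Z_u|_2\leq C\omega(1/n)(n|t-u|)^{(\beta\wedge1)H}.
\end{equation}
For $\beta\leq1$ this follows from $|b(X_t)-b(X_u)|_2\leq C\omega(|t-u|)$.

For $\beta>1$ put $e=X-\bar X$. Then $e_{t_i}=0$, and every $L^k$-norm of $e_t-e_u$ is at most $C_k(n^{-2}+\sigma n^{-H})(n|t-u|)^H$. Since $\nabla b$ is bounded and $(\beta-1)$-H\"older,
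\[
|Z_t-Z_u|\leq C|e_t-e_u|+C|t-u|\,|b(X_{t_i})|\,|e_u|^{\beta-1}.
\]
The last term is at most $Cn|t-u|(|b(X_{t_i})/n|^\beta+|e_u|^\beta)$, which proves \eqref{Zbound}.

Lemma \ref{cell} with $r=\alpha$ and $\tau=1/n$ gives the first assertion. Next, $X=A(X)+\sigma(G+h)$ with the adapted process $h=(F-A(X))/\sigma$. Thus $X$ is the same function of $G+h$ as $Y$ is of $G$, and Lemma \ref{girs}(1) gives the second assertion. \qed

\begin{proposition}\label{pilot}
In the rough case, under \eqref{cond}, there are linear maps $\Gamma_n:\Pi\HH\to Q\HH$, not depending on $b$, such that $\sup_b\E\|QF-\Gamma_n\Pi X\|=o(\sigma)$.
\end{proposition}
\pf If $H=\frac12$, then $A(X)$ is piecewise linear, so $QA(X)=0$. By Proposition \ref{euler} we may take $\Gamma_n=0$.

Let $H>\frac12$, so that $\beta<2H$. The second differences of $u_t=b(X_t)$ satisfy
\[
|u_{t+x}-2u_t+u_{t-x}|_2\leq C\omega(x).
\]
For $\beta\leq1$ this follows from the bound on first differences. For $\beta>1$ it follows from Taylor's formula and $|X_{t+x}-2X_t+X_{t-x}|_2\leq C(x^2+\sigma x^H)$. Apply Jackson's inequality with the averaged second modulus of smoothness. It shows that the $L^2$-distance from $u$ to the derivatives of elements of $V_j$ has mean at most $C\omega(2^{-j})$. Telescoping and Bernstein's inequality give
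\begin{equation}\label{Fapprox}
\E\|F-F^{(j)}\|\leq C\sum_{i\geq j}2^{i\alpha}\omega(2^{-i})\leq C2^{j\alpha}\omega(2^{-j}).
\end{equation}
The same bound holds for $\E\|D_jF\|$, including $j=0$.

Choose $J$ so that $n2^{-J}\to\infty$ slowly enough that $(n2^{-J})^\beta\rho_n\to0$. Then $R=F-F^{(J)}$ has $\E\|R\|=o(\sigma)$. By Lemma \ref{split}, for large $n$ the map $\Pi|_{V_J}$ has a left inverse $S:\Pi\HH\to V_J$ of norm at most $2$. Put $\Gamma_n=Q_2S$. Since $X=F+\sigma G$,
\[
QF-\Gamma_n\Pi X=Q_1F^{(J)}+(Q-Q_2S\Pi)R-\sigma Q_2S\Pi G .
\]
The second term has mean norm $o(\sigma)$. The third has mean norm at most $2\sigma\|Q_2\|_{\HS}=o(\sigma)$. For the first, $s+\alpha=2H>\beta$ gives
\[
\E\|Q_1F^{(J)}\|\leq Cn^{-s}\sum_{2^j\leq n}2^{2Hj}\omega(2^{-j})\leq Cn^\alpha\omega(1/n)=C\sigma\rho_n.\qed
\]

We turn to the smooth case. Let $f_b$ solve $f'=b(f)$, $f(0)=0$, so that $\|f_b\|_{C^{\beta+1}}\leq C$. Let $\nu_{b,\sigma}$ be the law of $\xi=(X-f_b)/\sigma$. The next lemma reduces the problem to the Gaussian model $f_b+\sigma G$, although $\nu_{b,\sigma}$ need not be close to $\gamma$.

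\begin{lemma}\label{transfer}
In the smooth case let $b_n\in\Sigma(\beta,L)$, $\sigma_n\in(0,1]$ and $\nu_n=\nu_{b_n,\sigma_n}$.

(1) If $\sup|\nabla b_n|\to0$, then $\TV(\nu_n,\gamma)\to0$.

(2) Let $M_n$ be Markov kernels taking a path $\xi$ to a path $\xi'$. Suppose that $\TV(M_n\gamma,\gamma)\to0$, and that, when $\xi$ has law $\gamma$, $\xi_t'-\xi_t\to0$ in probability for each $t$. Then $\TV(M_n\nu_n,\nu_n)\to0$.
\end{lemma}
\pf The process $\xi$ solves $\xi=U_n(\xi)+G$ with the coefficient
\[
\Phi_n(t,z)=\frac{b_n(f_{b_n}(t)+\sigma_nz)-b_n(f_{b_n}(t))}{\sigma_n}=\int_0^1\nabla b_n(f_{b_n}(t)+x\sigma_nz)z\,dx .
\]
These functions are uniformly Lipschitz in $z$, vanish at $z=0$, and satisfy $|\Phi_n(t,z)-\Phi_n(u,z)|\leq C|z||t-u|^{(\beta-1)\wedge1}$. It suffices to argue along subsequences, so assume that $\Phi_n\to\Phi$ locally uniformly.

Almost surely, the functions $t\mapsto\Phi_n(t,G_t)$ converge uniformly and are bounded in a H\"older space of order greater than $\alpha$. Hence they converge in $W^\alpha$, and $U_n(G)\to U(G)$ in $\HH$. By Lemma \ref{girs}(2), the densities $d\nu_n/d\gamma$ converge in probability to the probability density $Z$ associated with $\Phi$. By Scheff\'e's lemma they converge in $L^1(\gamma)$. In (1) we have $\Phi=0$ and $Z=1$.

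For (2), approximate $Z$ in $L^1(\gamma)$ by a bounded Lipschitz function $\tilde Z$ of finitely many values of the path. If $\xi$ has law $\gamma$, then uniformly over measurable $\varphi$ with $|\varphi|\leq1$,
\[
\E\tilde Z(\xi)\varphi(\xi')=\E\tilde Z(\xi')\varphi(\xi')+o(1)=\E\tilde Z(\xi)\varphi(\xi)+o(1).
\]
So $\limsup\TV(M_n\nu_n,\nu_n)\leq\|Z-\tilde Z\|_{L^1(\gamma)}$, which is arbitrarily small. \qed

\begin{proposition}\label{amplify}
In the smooth case, under \eqref{cond}, there are operators $T=T_n$ on $\HH$, with $T-I$ of finite rank, such that
\[
\|T-I\|\to0,\qquad\|T^*T-I\|_{\HS}\to0,\qquad\sup_b\|T\Pi f_b-f_b\|=o(\sigma).
\]
\end{proposition}
\pf Condition \eqref{cond} gives $\sigma n^p\to\infty$ and $\sigma n^{a_3}\to\infty$. Choose $J$ with $2^J=o(n)$ and $2^{-Jp}=o(\sigma)$, and write $V=V_J$. Let $j_0$ be the largest integer with $2^{j_0}\leq\sigma^{-1/(p+1/2)}$. Then $0\leq j_0\leq J$ for large $n$, and
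\[
\eta_n:=2^{j_0/2}\epsilon_{j_0}\leq(\sigma n^{a_3})^{-(4s+1)/(2p+1)}\to0 .
\]

\emph{Step 1: a triangular factorization.} Consider the operators $N$ on $V$ with $D_iND_j=0$ for $i>j$, normed by $[N]=\max_{i\leq j}\|D_iND_j\|/\sqrt{\epsilon_i\epsilon_j}$. Put
\[
\mathcal T(M)=\sum_{i<j}D_iMD_j+\frac12\sum_jD_jMD_j .
\]
Lemma \ref{split} gives $[\mathcal T(Q_1^*Q_1)]\leq C$. Block multiplication gives $[\mathcal T(N^*N')]\leq[N][N']\sum_{k\leq J}\epsilon_k$, and this sum tends to zero. So for large $n$ the map $N\mapsto-\mathcal T(Q_1^*Q_1+N^*N)$ is a contraction of the ball $[N]\leq2C$. Since $\mathcal T(M)+\mathcal T(M)^*=M$ for symmetric $M$, its fixed point satisfies
\begin{equation}\label{chol}
(I+N)^*(I+N)=I-Q_1^*Q_1 .
\end{equation}
Also $\|D_iNv\|\leq C\sum_{j\geq i}2^{-s(j-i)}\epsilon_j\|D_jv\|$, so Young's convolution inequality gives
\begin{equation}\label{Nbound}
\|Nv\|^2\leq C\sum_{j\leq J}\epsilon_j^2\|D_jv\|^2 .
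\end{equation}
Let $N_1=N\sum_{j>j_0}D_j$. By \eqref{Nbound}, $\|N\|\to0$ and $\|N-N_1\|_{\HS}\leq C\eta_n$.

\emph{Step 2: the operator.} The principal angles between $V$ and $\Pi V$ tend to zero uniformly, by Lemma \ref{split}. Rotating the principal vectors gives an orthogonal map $O$ with $O\Pi V=V$ and $\|O-I\|\to0$, equal to $I$ on $(V+\Pi V)^\perp$. Define
\[
T\Pi v=(I+N_1)v\quad(v\in V),\qquad T=O\quad\text{on }(\Pi V)^\perp .
\]
Then $\|T-I\|\to0$, and $T^*T-I$ vanishes on $(\Pi V)^\perp$. By \eqref{chol}, the form $\langle(T^*T-I)\Pi u,\Pi v\rangle$ on $V$ is represented by
\[
(I+N_1)^*(I+N_1)-(I+N)^*(I+N)+(Q_1+Q_2)^*(Q_1+Q_2)-Q_1^*Q_1 .
\]
Hence $\|T^*T-I\|_{\HS}\leq C(\eta_n+\|Q_2\|_{\HS})\to0$.

\emph{Step 3: the bias.} For $f=f_b$ we have $T\Pi f-f=N_1f^{(J)}+(T\Pi-I)(f-f^{(J)})$. The second term is $O(2^{-Jp})=o(\sigma)$. By \eqref{Nbound} and the first bound in \eqref{jackson},
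\[
\|N_1f^{(J)}\|^2\leq Cn^{-4s}\sum_{j_0<j\leq J}2^{2j(2s-p)}\leq C\begin{cases}n^{-2p},&p<2s,\\ n^{-2p}\log n,&p=2s,\\ \sigma^2\eta_n^2,&p>2s.\end{cases}
\]
If $p=2s$ and $\beta$ is an integer, then $\|f\|_{\beta+1}\leq C$, and the second bound in \eqref{jackson} removes the logarithm. In each case the result is $o(\sigma^2)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}: Let $\tilde G$ be an independent copy of $G$.

In the rough case, let $K$ be the kernel with output $\Pi X+\Gamma_n\Pi X+\sigma Q\tilde G$. Let $K_b$ have output $\Pi X+QA(X)+\sigma Q\tilde G$. The grid values of $Y=A(Y)+\sigma G$ are functions of $\Pi G$, so they are independent of $QG$. Therefore $K_b$ maps their law exactly to $\bar\PP_b$. The Cameron--Martin theorem, applied conditionally on the sample, gives
\[
\TV(K\PP_b^n,\PP_b)\leq2\TV(\PP_b,\bar\PP_b)+\frac1{2\sigma}\E\|QA(X)-\Gamma_n\Pi X\| .
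\]
This tends to zero uniformly in $b$ by Propositions \ref{euler} and \ref{pilot}. For $\beta\leq1$ the grid values of $Y$ are the Euler scheme, so Proposition \ref{euler} also proves (2).

In the smooth case, use the output $X'=T(\Pi X+\sigma Q\tilde G)$, where $T-I$ acts on $Q\tilde G$ through finitely many Wiener integrals. Take any sequence $b_n\in\Sigma(\beta,L)$, and write $f=f_{b_n}$, $X=f+\sigma\xi$ and $X'=f+\sigma\xi'$. Then
\[
\xi'=m_n+T(\Pi\xi+Q\tilde G),\qquad m_n=(T\Pi f-f)/\sigma,\qquad\|m_n\|\to0.
\]
If $\xi$ has law $\gamma$, so does $\Pi\xi+Q\tilde G$. The formula for the relative entropy of Gaussian laws and Pinsker's inequality then give
\[
\TV(\mathrm{Law}(\xi'),\gamma)\leq C(\|m_n\|+\|T^*T-I\|_{\HS})\to0 .
\]
If $k_t\in\HH$ represents evaluation at $t$, we also have $|\xi'_t-\xi_t|_2\leq C(\|m_n\|+\|T-I\|+\|Qk_t\|)\to0$. By Lemma \ref{transfer}(2), when $X$ has law $\PP_{b_n}$, the law of $X'$ is within $o(1)$ of $\PP_{b_n}$. The sequence $b_n$ was arbitrary, so $\delta_n\to0$. \qed

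\section{Necessity of the Sampling Condition}

In this section we take $d=1$. For general $d$, use the drifts $(b(x_1),0,\dots,0)$. Markov kernels contract total variation, so any $b_0,b_1\in\Sigma(\beta,L)$ satisfy the standard bound
\begin{equation}\label{two}
2\delta_n\geq\TV(\PP_{b_0},\PP_{b_1})-\TV(\PP^n_{b_0},\PP^n_{b_1}).
\end{equation}
All the statements below also hold along subsequences.

\begin{proposition}\label{roughlow}
In the rough case, if $\sigma n^{a(\beta,H)}$ is bounded, then $\liminf\delta_n>0$.
\end{proposition}
\pf We take $b_0=v$ and $b_1(x)=v+\varepsilon\sin(kx)$, with $\varepsilon=c_1\sigma\tau^\alpha$. Here $v\in\{0,L/2\}$, $k\geq1$ and $\tau\leq1/n$ are chosen below, and $c_1>0$ is a small constant. Both drifts lie in $\Sigma(\beta,L)$ when $\varepsilon k^\beta$ is small. Write $u_t=\varepsilon\sin(kX_t)$ and $U=\int_0^\cdot u$. We use two observations.

(a) Suppose that $\Xi=\varepsilon^{-2}\int_0^{1-\tau}(u_{t+\tau}-u_t)^2dt$ has $\E_{b_0}\Xi\geq c$. As $\Xi\leq4$, we have $\Xi\geq c/2$ with probability at least $c/8$. Also $\varepsilon\sqrt\Xi\leq C\tau^\alpha\|u\|_\alpha$, so $\|U\|/\sigma\geq C^{-1}c_1\sqrt\Xi$. Lemma \ref{girs}(2), applied to $(X_t-vt)/\sigma$, gives $\TV(\PP_{b_0},\PP_{b_1})\geq c_2c_1$, where $c_2$ depends only on $c$ and $H$.

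(b) Suppose that $w$ is adapted and $w_{t_i}=U_{t_i}$ for all $i$. Under $b_1$, the sample of $X$ is that of $vt+\sigma G_t+w_t$. So Lemma \ref{girs}(1) gives $\TV(\PP^n_{b_0},\PP^n_{b_1})\leq(\E_{b_1}\|w\|^2)^{1/2}/(2\sigma)$.

\emph{The case $\beta>\frac12$.} Take $v=L/2$, $k=2\pi n/v$ and $\tau=1/(2n)$. Then $\varepsilon k^\beta\leq Cc_1\sigma n^p$ is small. Write $u_t=\varepsilon\sin(2\pi nt+\varphi_t)$ with $\varphi_t=k(X_t-vt)$. Under either drift, within a cell,
\[
|\varphi_t-\varphi_r|_2\leq\eta_n(n|t-r|)^H,\qquad\eta_n=C(\varepsilon+\sigma n^{1-H}).
\]
Here $\eta_n\to0$ because $p>1-H$. On $[t_i,t_{i+1})$ set $w_t'=u_t-\varepsilon\sin(2\pi nt+\varphi_{t_i})$, with $w_0=0$. The subtracted term has integral zero over the cell, so $w=U$ on the grid. Moreover $w'_{t_i}=0$, and within a cell
\[
|w'_t-w'_r|\leq\varepsilon|\varphi_t-\varphi_r|+2\pi n\varepsilon|t-r||\varphi_r-\varphi_{t_i}| .
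\]
Lemma \ref{cell} gives $\E\|w\|^2\leq C\varepsilon^2\eta_n^2n^{2\alpha}=o(\sigma^2)$. On the first half of each cell,
\[
u_{t+\tau}-u_t=-2\varepsilon\sin(2\pi nt+\varphi_{t_i})+w'_{t+\tau}-w'_t ,
\]
so $\liminf\E_{b_0}\Xi\geq1$. Now apply (a), (b) and \eqref{two}.

\emph{The case $\beta\leq\frac12$.} Fix an integer $m\geq2$. Take $v=0$, $\tau=1/(m^4n)$ and $k=1/(\sigma\tau^H)$. Then $\varepsilon k^\beta=c_1m^{4(\beta H-\alpha)}(\sigma n^{a_1})^{1-\beta}$ is small for a suitable $c_1=c_1(m)$. The constants below do not depend on $m$ or $c_1$, and $n$ is large in terms of $m$.

Under $b_0$, the variables $x=kX_{t+\tau}$ and $y=kX_t$ are centered and jointly Gaussian, and
\[
(\sin x-\sin y)^2=1-\cos(x-y)+\cos(x+y)-\tfrac12\cos2x-\tfrac12\cos2y .
\]
By \eqref{incr}, $c\leq\mathrm{Var}(x-y)\leq C$. For fixed $t>0$ the variances of $x$, $y$ and $x+y$ tend to infinity. Hence (a) applies.

Now work under $b_1$. For $t\in[t_i,t_{i+1})$,
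\[
|U_t-U_{t_i}|\leq\varepsilon\Big|\int_{t_i}^te^{\mathrm ik\sigma G_r}dr\Big|+\frac{k\varepsilon^2}{n^2}.
\]
By \eqref{incr}, the second moment of the integral is at most $\iint e^{-c|(r-r')/\tau|^{2H}}drdr'\leq C\tau/n$, the double integral being over the cell. Also $k\varepsilon/n=c_1m^2n^{-1/2}\to0$. Thus $|U_t-U_{t_i}|_2\leq C\varepsilon/(m^2n)$.

On this cell put $\chi_t=(n(t-t_i))^m$ and $w_t=U_{t_i}+\chi_t(U_t-U_{t_i})$. Then $w$ is continuous, adapted, and equal to $U$ on the grid. Its derivative is $w'_t=\chi'_t(U_t-U_{t_i})+\chi_tu_t$, so
\[
|w'_t|_2\leq C\varepsilon(m^{-1}+\chi_t),\qquad\E\|w'\|_0^2\leq C\varepsilon^2/m .
\]
Within a cell, $|\chi'|\leq mn\leq1/\tau$ and $|\chi''|\,|U_t-U_{t_i}|\leq m^2n\varepsilon\leq\varepsilon/\tau$. Also $|u_t-u_r|_2\leq C\varepsilon(|t-r|/\tau)^H$ for $|t-r|\leq\tau$. Fix $\alpha'\in(\alpha,\frac12)$. Lemma \ref{cell} gives $\E\|w'\|^2_{\alpha'}\leq C\varepsilon^2\tau^{-2\alpha'}$. By interpolation and H\"older's inequality,
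\[
\E\|w\|^2\leq C\varepsilon^2\tau^{-2\alpha}m^{-(1-\alpha/\alpha')}=Cc_1^2\sigma^2m^{-(1-\alpha/\alpha')}.
\]
By (a), (b) and \eqref{two}, $2\delta_n\geq c_1(c_2-Cm^{-(1-\alpha/\alpha')/2})$. This is positive for large $m$. \qed

\medskip
For the smooth case we first show that sampling loses a fraction of order $\epsilon_j$ of the information at frequency $2^j$. Fix a nonzero $\psi\in C_c^\infty(0,1)$, and let $\psi_{jk}(t)=2^{j(1/2-s)}\psi(2^jt-k)$ for $0\leq k<2^j$.

\begin{lemma}\label{sat}
We have $\|\sum_{j,k}\vartheta_{jk}\psi_{jk}\|^2\leq C\sum_{j,k}\vartheta_{jk}^2$. If $j$ is large enough and $2^j\leq n$, then $\sum_k\|Q\psi_{jk}\|^2\geq c2^j\epsilon_j$.
\end{lemma}
\pf Let $\vartheta_j=(\vartheta_{jk})_k$ and $v_j=\sum_k\vartheta_{jk}\psi_{jk}$. Disjoint supports and interpolation give $\|v_j\|_{W^r(\R)}\leq C2^{j(r-s)}|\vartheta_j|$ for $0\leq r\leq3$. For $i\leq j$, the inner product of $v_i$ and $v_j$ in $W^s(\R)$ is therefore at most $\|v_i\|_{W^{2s}(\R)}\|v_j\|_0\leq C2^{-s(j-i)}|\vartheta_i||\vartheta_j|$ in absolute value. Summing proves the first assertion.

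Let $v=v_j\in\mathcal D$ with $|\vartheta_j|=1$. Then $\|v\|_0=2^{-js}\|\psi\|_0$, so $\|v\|\geq c$ by \eqref{poinc} with $N=2^j$. Let $\chi$ be a smooth $1$-periodic function with values in $[0,1]$, zero at the integers and one outside their $\eta$-neighborhood. Then $h(t)=v(t)\chi(nt)$ lies in $Q\HH$, and $\|v-h\|_0\leq C\sqrt\eta\,2^{-js}$. For a small fixed $\eta$, Lemma \ref{cm}(3) gives
\[
\langle v,h\rangle\geq\|v\|^2-C\sqrt\eta\geq c .
\]
Interpolation between $W^0$ and $W^2$ gives $\|h\|\leq C(n/2^j)^s$. So $\|Qv\|^2\geq c\epsilon_j$. This holds for all unit vectors $\vartheta_j$ in a subspace of bounded codimension, and taking the trace finishes the proof. \qed

\medskip
The next proposition adds up these losses. It compares information densities, in the spirit of Verd\'u and Han (1994). Let
\[
j_1=\Big\lceil\frac{4s}{4s+1}\log_2n\Big\rceil,\qquad\mathcal J=\{j_1,\dots,j_1+m-1\},\qquad r_j=\frac{c_1}{\sqrt m\,2^{j/2}\epsilon_j},
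\]
where $c_1\in(0,1]$ is fixed and $m=m_n\geq1$ satisfies $2^{j_1+m}=o(n)$. Write $\Psi\vartheta=\sum_{j\in\mathcal J}\sum_k\vartheta_{jk}\psi_{jk}$.

\begin{proposition}\label{gausslow}
In the model $Y=\Psi\vartheta+G$ with $|\vartheta_{jk}|\leq r_j$, the Le Cam distance between observing $\Pi Y$ and observing $Y$ has a positive lower limit.
\end{proposition}
\pf All sums are over $\mathcal J$. Put $N_j=2^jr_j^2$. Then
\begin{equation}\label{sizes}
\epsilon_j^2N_j=c_1^2/m,\qquad r_j^2\leq1/m,\qquad\sum_j\epsilon_j\to0 .
\end{equation}
Let the $\vartheta_{jk}$ be independent, with densities $r_j^{-1}\cos^2(\pi x/(2r_j))$ on $[-r_j,r_j]$. Write $\vartheta_{<j}$ and $\vartheta_{\geq j}$ for the corresponding groups of levels. With $\mathsf p$ denoting conditional densities, define
\[
S_j^c(\vartheta,Y)=\log\frac{\mathsf p(Y\mid\vartheta)}{\mathsf p(Y\mid\vartheta_{<j})},\qquad S_j^d=\log\frac{\mathsf p(\Pi Y\mid\vartheta)}{\mathsf p(\Pi Y\mid\vartheta_{<j})},
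\]
and let $S^c=\sum_j\epsilon_jS^c_j$ and $S^d=\sum_j\epsilon_jS_j^d$.

\emph{Step 1: the means differ.} The difference $\E S_j^c-\E S_j^d$ is the mutual information of $\vartheta$ and $QY$ given $(\Pi Y,\vartheta_{<j})$. By the formula of Guo et al. (2005), it equals
\[
\frac12\int_0^1\E\big\|Q\Psi\big(\vartheta-\E[\vartheta\mid\vartheta_{<j},\Pi Y,\sqrt x\,Q\Psi\vartheta+QG]\big)\big\|^2dx .
\]
By Lemma \ref{sat}, the Fisher information of these observations for $\vartheta_{\geq j}$ is at most $\|\Psi\|^2I\leq CI$. That of the prior is $\mathrm{diag}(\pi^2r_l^{-2})$. The van Trees inequality (Gill and Levit (1995)) bounds the error covariance from below by the inverse of their sum, hence by $c\,\mathrm{diag}(r_l^2)_{l\geq j}$. So the difference is at least $cr_j^2\sum_k\|Q\psi_{jk}\|^2\geq c\epsilon_jN_j$. By \eqref{sizes}, $\E S^c-\E S^d\geq cc_1^2$.

\emph{Step 2: the variances are bounded.} Let $M=\Psi$ for $S^c$ and $M=\Pi\Psi$ for $S^d$. A sufficient statistic is $M\vartheta+\zeta$, with $\zeta$ standard Gaussian on the range of $M$. If $\pi_{\geq j}$ is the prior of $\vartheta_{\geq j}$, then in both cases
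\[
S_j=-\log\int\exp\Big(\tfrac12\|\zeta\|^2-\tfrac12\|\zeta+M(\vartheta_{\geq j}-x)\|^2\Big)\pi_{\geq j}(dx).
\]
Let $e_j$ be $\vartheta_{\geq j}$ minus its posterior mean given the data and $\vartheta_{<j}$. Then $\nabla_\zeta S_j=Me_j$. The gradient in $\vartheta_l$ is the $l$-th block of $M^*\zeta+M^*Me_j$ for $l\geq j$, and is zero for $l<j$. The $l$-th block of $e_j$ has norm at most $2\sqrt{N_l}$. Since $\epsilon_j$ increases and $N_j$ decreases geometrically, we get $|e_j|\leq C\sqrt{N_j}$ and $|\sum_j\epsilon_je_j|^2\leq C\sum_l\epsilon_l^2N_l$.

The prior of $\vartheta_{lk}$ is strongly log-concave, with Poincar\'e constant at most $Cr_l^2$. The Poincar\'e inequality for the product law of $(\zeta,\vartheta)$ and \eqref{sizes} give
\[
\mathrm{Var}\Big(\sum_j\epsilon_jS_j\Big)\leq C\sum_l\epsilon_l^2N_l+C\sum_lr_l^2\epsilon_l^22^l+\frac Cm\Big(\sum_j\epsilon_j\sqrt{N_j}\Big)^2\leq C .
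\]

\emph{Step 3: comparison.} Suppose that a kernel turns $\Pi Y$ into $Y'$, with total variation error at most $\delta$ for every $\vartheta$. Under the measure with density $e^{-S_j^d}$, the variable $\vartheta_{\geq j}$ has its prior law and is independent of $(\vartheta_{<j},Y')$. Also $\int e^{S_j^c(\vartheta,y)}\pi_{\geq j}(d\vartheta_{\geq j})=1$ for every $y$. Therefore $\E\exp(S_j^c(\vartheta,Y')-S_j^d)=1$. Since $x_+\leq e^x$,
\[
\E\big(S^c(\vartheta,Y')-S^d\big)_+\leq\sum_j\epsilon_j\to0 .
\]
By maximal coupling there is a variable $\tilde S$, with the law of $S^c(\vartheta,Y)$, that equals $S^c(\vartheta,Y')$ on an event $\Omega_0$ of probability at least $1-\delta$. By Steps 1 and 2, $\tilde S-S^d$ has mean at least $cc_1^2$ and bounded variance. The Cauchy--Schwarz inequality gives
\[
cc_1^2(1-\delta)-C\sqrt\delta\leq\E\big[(\tilde S-S^d)\mathbf 1_{\Omega_0}\big]\leq o(1).
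\]
So $\delta$ stays bounded away from zero. \qed

\begin{theorem}\label{nec}
Assume \eqref{range}. If $\sigma n^{a(\beta,H)}/\ell_n$ is bounded along a subsequence, then $\liminf\delta_n>0$ along that subsequence. Consequently, $\delta_n\to0$ if and only if \eqref{cond} holds.
\end{theorem}
\pf The rough case is Proposition \ref{roughlow}. In the smooth case we embed a Gaussian model in \eqref{sde}.

Let $g$ be smooth on $\R$, with $g(0)=0$ and $\|g'\|_{C^\beta(\R)}$ below a small constant. Then $f(t)=Lt/2+g(t)$ is a diffeomorphism of $\R$. The drift $b=f'\circ f^{-1}$ lies in $\Sigma(\beta,L)$, and it satisfies $f_b=f$ and $\sup|b'|\leq C\sup|g''|$. Consider families of such $g$ on which $\sup|g''|\to0$ uniformly. By Lemma \ref{transfer}(1), $\PP_b$ is uniformly within $o(1)$ of the law of $f+\sigma G$. So $\delta_n+o(1)$ is at least the Le Cam distance between the sample and the path of $g/\sigma+G$.

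If $p<2s$, take $g=0$ and $g=c_1\sigma n^{-s}\sin(2\pi nt)$. The second function has $\|g'\|_{C^\beta}\leq Cc_1\sigma n^p$, which is small for small $c_1$, and $\sup|g''|=O(n^{1-\beta})$. It vanishes on the grid, so the two samples have the same law. By \eqref{poinc}, $\|g\|/\sigma\geq cc_1$, so the laws of the two paths stay apart. The two-point bound \eqref{two} finishes this case.

If $p\geq2s$, take $g=\sigma\Psi\vartheta$ with $|\vartheta_{jk}|\leq r_j$. Let $m=1$ if $\ell_n=1$, and $m=\lfloor(\log_2n-j_1)/2\rfloor$ otherwise. The part of $g$ at level $j$ has $i$-th derivative bounded by $C_iB_j2^{j(i-\beta-1)}$, where
\[
B_j=\sigma r_j2^{j(p+1/2)}=c_1\sigma m^{-1/2}n^{2s}2^{j(p-2s)}\leq Cc_1\sigma n^{a(\beta,H)}/\ell_n .
\]
Several levels are used only when $\beta$ is not an integer. In that case the H\"older quotient at distance $x$ is bounded by two geometric sums, over $2^{-j}\geq x$ and over $2^{-j}<x$. So in both cases $\|g'\|_{C^\beta}\leq C\max_jB_j$, which is small for small $c_1$. Also $\sup|g''|=O(2^{-j_1(\beta-1)})\to0$. Proposition \ref{gausslow} completes the proof of the first assertion. The second follows with Theorem \ref{main}. \qed

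\section{The Vasicek Model and Other Special Cases}

In this section we return to the model of Zhang et al. (2020). A known initial value $x_0$ is reduced to $0$ by replacing $\mu$ with $\mu+\theta x_0$. For parametric models with Brownian noise, estimators that need no relation between $n$ and $\sigma$ were given by Guy et al. (2014).

\begin{theorem}
Let $d=1$ and $H\in(0,1)$. Restrict \eqref{delta} to the drifts $b(x)=\mu+\theta x$ with $|\mu|,|\theta|\leq L$. Then $\delta_n\to0$ for every sequence $\sigma_n\in(0,1]$.
\end{theorem}
\pf Here $f_b'(t)=\mu e^{\theta t}$. A difference $g=f_b-f_{\tilde b}$ satisfies $g(0)=0$ and $(\partial-\theta)(\partial-\tilde\theta)g'=0$. The solutions of these equations with $g'(0)^2+g''(0)^2=1$ and $|\theta|,|\tilde\theta|\leq L$ form a compact subset of $W^2$ that does not contain $0$. By homogeneity and Lemma \ref{cm}(2), all such differences satisfy, for large $n$,
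\[
\|Qg\|\leq Cn^{-\kappa}\max_i|g(t_i)| .
\]
Let $\hat f$ be a measurable minimizer of $\max_i|X_{t_i}-f_{\tilde b}(t_i)|$ over the model. Use the output $X'=\Pi X+Q\hat f+\sigma Q\tilde G$. Writing $X=f_b+\sigma\xi$ and $X'=f_b+\sigma\xi'$, we get
\[
\xi'=\Pi\xi+Q\tilde G+h,\qquad h=Q(\hat f-f_b)/\sigma,\qquad\|h\|\leq Cn^{-\kappa}\sup_t|\xi_t| .
\]
The shift $h\in Q\HH$ is a function of $\Pi\xi$. If $\xi$ has law $\gamma$, conditioning on $\Pi\xi$ gives $\TV(\mathrm{Law}(\xi'),\gamma)\leq Cn^{-\kappa}$, and $\xi'_t-\xi_t\to0$ in probability. The model lies in $\Sigma(2,L)$, so Lemma \ref{transfer}(2) applies along every sequence of parameters. \qed

\medskip
Thus the condition $n\sigma\to\infty$ used for the least squares estimator does not mark a loss of information in the Vasicek model. For a nonparametric drift and $H\geq\frac12$, Theorems \ref{main} and \ref{nec} give three further consequences.

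(1) The condition $n\sigma\to\infty$ guarantees equivalence exactly when $\beta\geq H+\frac12$.

(2) For Lipschitz drifts, equivalence holds exactly when $\sigma n^{3/2-H}\to\infty$.

(3) For fixed $\sigma$, equivalence holds exactly when $\beta>1-\frac1{2H}$. This is the regularity under which Nualart and Ouknine (2002) solved \eqref{sde} for fBm with $H>\frac12$.

\begin{table}[ht]
\centering
\caption{Some values of the exponent $a(\beta,H)$}
\begin{tabular}{c|c|c|c|c|c|c}
\hline
$\beta$&$1/4$&$1/2$&$1$&$2$&$3$&$4$\\ \hline
$H=1/2$&$1/6$&$1/2$&$1$&$2$&$14/5$&$18/5$\\ \hline
$H=3/4$&$-1/12$&$1/4$&$3/4$&$7/4$&$65/24$&$85/24$\\ \hline
\end{tabular}
\end{table}

\section*{\normalsize Conclusion and future work}

Theorems \ref{main} and \ref{nec} determine when discrete observations of \eqref{sde} are as informative about the drift as the continuous path. The answer is complete for $H\geq\frac12$. For $H<\frac12$ we have proved it only for $\beta>1$, and the range $\beta\leq1$ remains open. Unknown $\sigma$ and $H$, and a growing time horizon, are also left for future study.

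\end{document}
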